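\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tdn}{{\mathbb T_n^d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{{|\hspace{-1.5pt}|\hspace{-1.5pt}| #1 |\hspace{-1.5pt}|\hspace{-1.5pt}|}}

\title[Long-time quantitative hydrodynamics]{Long-time quantitative hydrodynamics for a generalized contact model with irreducible kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the generalized contact process with $k$ passive states on a $d$-dimensional torus of size $n$, Amorim, Jara and Xiang bounded the mean square error of the lattice hydrodynamic equation by $Ce^{Ce^{Ct}}n^{-d}$. For bounded, uniformly irreducible kernels and product initial laws with densities bounded below, we prove the bound $C(1+t)^6e^{CR(t)}n^{-d}$, where $R(t)\le t$ is the time integral of the hydrodynamic density of active sites. For subcritical kernels $R$ is bounded, and the estimate is polynomial in time. Among bounds uniform over such initial laws, the exponent $6$ cannot be lowered when $k\ge2$, and the exponential cannot be removed when $k\ge3$. For symmetric supercritical kernels and solutions that come close to the active stationary state, we obtain the bound $Cn^{-d}$ up to time $e^{cn^d}$, for every $k$.
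\end{abstract}

\maketitle

\section{Introduction}

A hydrodynamic limit replaces a large stochastic system by a deterministic equation. In order to use it for a system of a given size, one needs to know how large the error is and for how long it remains small. The second question is delicate in the presence of absorbing states, and we study it here for the \emph{generalized contact process}. This model was introduced by Chariker and Lebowitz \cite{ChaLeb}, and its hydrodynamic limit was proved in \cite{ChaD-MLebPre}. Each site carries a neuron with potential in $\{0,\dots,k\}$. A neuron with potential $k$ is \emph{active}: it raises the potentials of the other neurons at rates prescribed by a kernel $J$, until it is reset to $0$, which happens at rate $a$. The dynamics stops when no neuron is active.

Amorim, Jara and Xiang \cite{AJX} applied the relative entropy method of \cite{JarMen} to this model on a torus with $n^d$ sites. They showed that the empirical density, centered at the solution of the lattice hydrodynamic equation, has second moment at most $Ce^{Ce^{Ct}}n^{-d}$. They attribute the exponential tower to the possible approach to absorbing states, and they leave open the long-time behavior of the model and the existence of metastable states. Coupling with independent chains leads to a single exponential: Keliger and Horv\'ath \cite[Theorem 2]{KelHor} prove a first moment bound of this kind for general processes on weighted graphs; see \cite{SriKar}, \cite{KelRat} for related estimates. Thus the dependence on time to be improved is $e^{Ct}$.

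Our main result replaces $e^{Ct}$ by $(1+t)^6e^{CR(t)}$, where $R(t)\le t$ is the \emph{accumulated activity} of the hydrodynamic solution. In other words, time spent near the absorbing states has only a polynomial cost. We add one hypothesis to those of \cite{AJX}, irreducibility of the kernel, and we need neither smoothness nor any stability property of the solution. If the spectral radius $\rho$ of the kernel is smaller than $ka$, then $R$ is bounded and no exponential remains.

Both factors are needed. The power $t^6$ is produced by solutions which almost die out and then recover. The exponential is produced, for $k\ge3$, by an oscillatory instability of certain asymmetric kernels. For symmetric kernels we show that this instability is absent. For every $k$ and every $\rho>ka$ there is an exponentially stable active state, and for solutions which come close to it the error stays of order $n^{-d}$ during a time exponential in $n^d$. This answers the metastability question of \cite{AJX} for symmetric irreducible kernels. We do not determine the whole basin of attraction of the active state.

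Several ingredients come from earlier work. In \cite{ChaLeb} the spatially homogeneous equation is solved by using $R$ as a clock, and the active state is shown to be linearly stable for symmetric translation invariant kernels, by Fourier analysis. Random time changes are classical for epidemic models \cite{EthKur}, and are used for multistage epidemics in \cite{Sim}. The comparison with independent chains is the one of \cite{Szn}, \cite{KelHor}. Long-time approximation near a stable equilibrium is well understood for finite-dimensional density dependent chains, see for instance \cite{Pro}. The additional work here is the control of the time-changed system when it is neither homogeneous nor stable, together with an energy which proves stability without translation invariance.

The plan of the article is the following. Section \ref{s2} contains the definitions and the statements. In Section \ref{s3} we prove the main estimate, Theorem \ref{t1}. We change the speed of the process so that it accumulates activity at the same pace as the hydrodynamic solution, and we pay for the resulting delay at the end. Section \ref{s4} gives the lower bounds and Section \ref{s5} deals with metastability. Appendix \ref{aa} contains a priori estimates for the hydrodynamic equation, the main one being that small activity can only grow slowly. The concentration inequalities we use are listed in Appendix \ref{ab}.

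\section{Preliminaries and Notation}\label{s2}

\subsection{The Generalized Contact Process}

Fix $k\ge1$ and $a>0$. Let $\tdn:=\bb Z^d/n\bb Z^d$, $N:=n^d$ and $Q_k:=\{0,\dots,k\}$. For $y:\tdn\to\bb R$ put $\av{y}:=N^{-1}\sum_xy_x$ and $\|y\|_1:=\av{|y|}$. For $z,f:\tdn\to\bb R^{Q_k}$ put
\[
\av{z,f}:=\sum_i\av{z^if^i},\qquad \|z\|_1:=\sum_i\|z^i\|_1,\qquad \|f\|_\infty:=\max_{x,i}|f_x^i|.
\]
We call $z$ \emph{balanced} if $\sum_iz_x^i=0$ for every $x$. We write $\|\cdot\|_{1\to1}$ for the operator norm associated to $\|\cdot\|_1$, and $\|\cdot\|_{L^p}$ for norms of random variables.

A \emph{kernel} is a matrix $(J_{xy};x,y\in\tdn)$ with nonnegative entries, acting by $(Jf)_x:=N^{-1}\sum_yJ_{xy}f_y$. Let $\rho$ be the spectral radius of this operator. We identify a configuration $\sigma\in Q_k^{\tdn}$ with the field $\sigma_x^i:=\one(\sigma_x=i)$. The generalized contact process $(\sigma(t);t\ge0)$ is the Markov chain in which $\sigma_x$ increases by one modulo $k+1$ at rate
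\[
c_x(\sigma):=a\sigma_x^k+(1-\sigma_x^k)(J\sigma^k)_x .
\]
The diagonal of $J$ does not affect these rates.

\subsection{The hydrodynamic equation}

Let $(e_i)$ be the canonical basis of $\bb R^{Q_k}$. Define matrices $A,M$ by $Ae_k=a(e_0-e_k)$, $Me_k=0$, and $Ae_i=0$, $Me_i=e_{i+1}-e_i$ for $i<k$. The \emph{lattice hydrodynamic equation} is
\begin{equation}\label{hyd}
\dot u=\Lambda(u):=Au+(Ju^k)Mu .
\end{equation}
It preserves the set of fields of probability vectors. Observe that the drift of the field $\sigma(t)$ is exactly $\Lambda(\sigma(t))$. Throughout, the variables $\sigma_x(0)$ are independent with laws $u_x(0)$, and we assume that for some $\epsilon,B>0$ and $\ell\in\bb N$,
\begin{gather}
u_x^i(0)\ge\epsilon\ \text{ for all }x,i,\tag{H1}\label{H1}\\
J_{xy}\le B\ \text{ for all }x,y,\qquad (J+\dots+J^\ell)f\ge B^{-1}\av f\ \text{ for all }f\ge0.\tag{H2}\label{H2}
\end{gather}
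In \cite{AJX} one has $J_{xy}=J(\frac xn,\frac yn)$ for $x\ne y$, with $J$ a bounded function. Then \eqref{H2} holds for large $n$, with $B,\ell$ independent of $n$, if for instance this function is bounded away from zero near the diagonal. Unless stated otherwise, the positive constants $c,C$ depend only on $k,a,\epsilon,B,\ell$, and $C_p$ depends also on $p$.

We write
\[
v:=u^k,\qquad h:=Jv,\qquad m:=\av v,\qquad \hat v:=v/m,\qquad R(t):=\int_0^tm(s)\,ds .
\]
Our main result is the following.

\begin{theorem}\label{t1}
Assume \eqref{H1} and \eqref{H2}. For every $p\ge2$, $n\ge1$, $t\ge0$ and $f:\tdn\to\bb R^{Q_k}$,
\[
\big\|\av{\sigma(t)-u(t),f}\big\|_{L^p}\le\frac{C_p(1+t)^3e^{CR(t)}\|f\|_\infty}{n^{d/2}} .
\]
\end{theorem}

For $p=2$, the square of the left-hand side is the quantity estimated in \cite[Theorem 2.2]{AJX}. As there, the centering is the solution of \eqref{hyd}; we do not study the deterministic error between \eqref{hyd} and its continuum version. The bounds on $R$ given by Lemma \ref{la4} have the following consequence.

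\begin{corollary}\label{c1}
Assume \eqref{H1}, \eqref{H2} and $\|f\|_\infty\le1$. For every $t\ge0$,
\[
n^d\,\bb E\big[\av{\sigma(t)-u(t),f}^2\big]\le
\begin{cases}
Ce^{C/(ka-\rho)}(1+t)^6&\text{if }\rho<ka,\\
Ce^{C\sqrt t+C(\rho-ka)t}&\text{if }\rho\ge ka.
\end{cases}
\]
\end{corollary}

For the lower bounds we take $J_{xy}=J(\frac xn,\frac yn)$ for all $x,y$, and an initial profile independent of $x$ and $n$. For a function $g$ on the continuous torus let
\[
\mc V(t,g):=\liminf_{n\to\infty}\,n^d\,\bb E\big[\av{(\sigma^k(t)-u^k(t))\,g(\tfrac\cdot n)}^2\big].
\]
Erasing the diagonal of the kernel changes $u(t)$ by $\mc O(1/N)$ and leaves $\mc V$ unchanged.

\begin{theorem}\label{t2}
\emph{(a)} Let $k\ge2$ and $J\equiv\lambda>2a$. There exist $\epsilon,c,r_0>0$ such that for every large $t$ there is a constant initial profile, depending on $t$ and satisfying \eqref{H1}, for which $R(t)=2r_0$ and $\mc V(t,1)\ge ct^6$.

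\emph{(b)} Let $k\ge3$. There exist a strictly positive trigonometric polynomial $J$, a constant initial profile with positive entries and $c>0$ such that $\mc V(t,\cos2\pi x_1)\ge ce^{ct}$ for every $t\ge0$.
\end{theorem}

Part (a) shows that the power of $t$ in Theorem \ref{t1} is optimal among bounds whose constants depend on the initial profile only through $\epsilon$. For $k\ge3$ it includes subcritical kernels. Part (b) shows that the exponential cannot be dropped. Its initial profile is stationary, so it also shows that symmetry cannot be dropped from our last result.

\begin{theorem}\label{t3}
Assume \eqref{H1}, \eqref{H2}, $J_{xy}=J_{yx}$ and $\rho\ge ka+\varrho$, where $\varrho>0$. Equation \eqref{hyd} has a stationary solution $u_*$ with positive entries, and there is $\delta_0=\delta_0(k,a,B,\ell,\varrho)>0$ with the following property. If $\|u(t_0)-u_*\|_1\le\delta_0$ for some $t_0\ge0$, then for every $t\ge0$ and every $f$,
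\[
\bb E\big[\av{\sigma(t)-u(t),f}^2\big]\le C\|f\|_\infty^2\big(n^{-d}+te^{-cn^d}\big),
\]
and the probability of absorption by time $t$ is at most $C(1+t)e^{-cn^d}$. Here $c,C$ depend also on $\varrho$ and $t_0$.
\end{theorem}

The threshold $ka$ is the correct one: for $\rho<ka$ the mean absorption time is at most $Cn^d/(ka-\rho)$, see Lemma \ref{la4}.

We will use the following notation for the linearization of \eqref{hyd}:
\[
\mc B_ty:=ay\,(e_0-e_k)+(Jy)Mu(t),\qquad \mc L_tz:=h(t)Mz+\mc B_tz^k .
\]
Let $U_0(t,s)$ be the propagator of $\dot z=\mc L_tz$. Since $\Lambda(u+z)=\Lambda(u)+\mc L_tz+(Jz^k)Mz$, the field $w=\sigma-u$ satisfies
\begin{equation}\label{duh0}
w(t)=U_0(t,0)w(0)+\int_0^tU_0(t,s)\,d\mc M_s+\int_0^tU_0(t,s)\big((Jw^k)Mw\big)(s)\,ds,
\end{equation}
where $\mc M$ is the Dynkin martingale of $\sigma$.

\section{Hydrodynamic Limit}\label{s3}

The proof of Theorem \ref{t1} rests on a linear estimate from which perturbations in the direction of time translation have been removed. We prove this estimate first, and then we construct a time change which performs the same removal on the process.

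\subsection{The linearized equation}

Fix $T\ge1$. Let $C_1\ge\epsilon^{-1/2}$ be the constant of Lemma \ref{la3}, and define
\[
\kappa:=(2C_1T)^{-2},\qquad t_1:=T\wedge\inf\{t\ge0;\ m(t)\le\kappa\}.
\]
Then $m>\kappa$ on $[0,t_1)$. By \eqref{slow}, after $t_1$ the activity has no time to recover:
\begin{equation}\label{late}
m(t)\le4\kappa\quad\text{and}\quad m(t)\le4m(s)\qquad\text{for }t_1\le s\le t<T.
\end{equation}
Define $\Pi_tz:=z^k-\av{z^k}\hat v(t)$ for $t<t_1$ and $\Pi_tz:=z^k$ for $t\ge t_1$. Let $U(t,s)$ be the propagator of
\begin{equation}\label{lin}
\dot z=hMz+\mc B_t\Pi_tz .
\end{equation}

\begin{proposition}\label{p1}
There is $K=Ce^{CR(T)}$ such that for $0\le s\le t<T$,
\[
\|(U(t,s)z)^k\|_1\le K\|z\|_1,\qquad \|U(t,s)z\|_1\le KT\|z\|_1,
\]
and such that $\int_s^{t_1}\|\Pi_tU(t,s)\|_{1\to1}\,dt\le K$ for $s<t_1$.
\end{proposition}

\begin{proof}
Let $z$ solve \eqref{lin} with $\|z(s)\|_1\le1$, and put $Z:=\|z\|_1$. We use the objects $G_t,S,[\,\cdot\,],\nu,b$ introduced in Appendix \ref{aa}. Since $h\le Bm$,
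\begin{equation}\label{Z}
Z(t)\le1+C\int_s^t\big(mZ+\|\Pi_rz\|_1\big)\,dr .
\end{equation}

Suppose first that $s\le t<t_1$. The last coordinate of \eqref{lin} reads
\[
\dot z^k=G_tz^k+F,\qquad F:=hz^{k-1}-\av{z^k}\dot v/m .
\]
By Lemma \ref{la1} and \eqref{b}, $[F/v]\le CZ+Z[\dot v/v]/m\le CbZ/m$. With $\xi:=z^k/v$ we have $\Pi_tz=m\hat v(\xi-\av{\hat v\xi})$, so $\|\Pi_tz\|_1\le Cm[\xi]$ by \eqref{proj}. Now we apply \eqref{mix}. The ratios $m(t)/m(r)$ which appear are at most $C(1+t-r)^2$ by \eqref{slow}, and we obtain
\begin{equation}\label{Pi}
\|\Pi_tz(t)\|_1\le Ce^{-\nu(t-s)}+C\int_s^te^{-\nu(t-r)}b(r)Z(r)\,dr .
\end{equation}
Inserting this into \eqref{Z} gives $Z(t)\le C+C\int_s^tbZ\,dr$. By Gronwall's inequality and \eqref{b}, $Z\le Ce^{CR(T)}$. With this bound, the right-hand side of \eqref{Pi} is dominated by a function which does not depend on $z$ and whose integral over $[s,t_1]$ is at most $Ce^{CR(T)}$.

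Suppose now that $t_1\le s\le t<T$, and put $Y:=\|z^k\|_1$. By Lemmas \ref{la1}, \ref{la2} and \eqref{late}, $\|S(t,r)\|_{1\to1}\le Cm(t)/m(r)\le C$ for $r\in[s,t]$. Since $\dot z^k=G_tz^k+hz^{k-1}$ and $m\le CT^{-2}$,
\[
Y(t)\le C+CT^{-2}\int_s^tZ\,dr,\qquad Z(t)\le1+C\int_s^t\big(T^{-2}Z+Y\big)\,dr .
\]
Thus $Y+Z/T\le C+CT^{-1}\int_s^t(Y+Z/T)\,dr$, and so $Y+Z/T\le C$. The case $s<t_1\le t$ follows by composition.
\end{proof}

\subsection{The time change}\label{s3.2}

Let $t_*$ be the time at which we want to prove Theorem \ref{t1}, and take $T:=1+t_*$. Enlarge the constant in $K$ so that $K^2\ge2+R(T)$. Since $R(T)\le R(t_*)+1$, it is enough to prove that for $\|f\|_\infty\le1$,
\begin{equation}\label{goal}
\|\av{\sigma(t_*)-u(t_*),f}\|_{L^p}\le C_pT^3K^{50}N^{-1/2}.
\end{equation}
The left-hand side is at most $2$. Hence we may assume that $N$ is large, $T\le N^{1/6}$ and $K\le N^{1/100}$. Put $\delta:=N^{-1/2+1/25}$, so that
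\begin{equation}\label{exps}
T^2\delta^2\le N^{-1/2},\qquad T^{5/2}K^2\delta\le N^{-1/50}.
\end{equation}

For $t<t_1$ let $\phi=\phi(t,\sigma)$ be the ratio $m(t)/\av{\sigma^k}\in(0,\infty]$ truncated to the interval $[\frac12,2]$, and let $\phi=1$ for $t\ge t_1$. Let $\tilde\sigma$ be the chain with rates $\phi\,c_x$ and the given initial law, and put $\tau(t):=\int_0^t\phi(s,\tilde\sigma(s))\,ds$. Then $\tilde\sigma\circ\tau^{-1}$ has rates $c_x$, so we can assume that $\tilde\sigma(t)=\sigma(\tau(t))$. For the rest of this section,
\[
w:=\tilde\sigma-u,\qquad \mu:=\av{w^k},\qquad \omega:=\Pi_tw,
\]
\[
\Xi:=\max\{|\mu|,\|Jw^k\|_\infty\},\qquad\theta:=\inf\{t\ge0;\ \Xi(t)\ge\delta\}.
\]
By \eqref{exps}, $\delta\le\kappa/2$, so $\phi=m/(m+\mu)$ for $t<\theta\wedge t_1$. It follows that for every $t<\theta$,
\begin{equation}\label{phi}
\phi\,\tilde\sigma^k=v+\phi\,\omega,\qquad |\phi-1|\le CT^2|\mu|\one(t<t_1),\qquad\|J\omega\|_\infty\le C\delta .
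\end{equation}
The drift of $\tilde\sigma$ is $\phi\Lambda(\tilde\sigma)$. By the first identity in \eqref{phi}, up to time $\theta$,
\begin{equation}\label{sde}
dw=(hMw+\mc B_t\Pi_tw)\,dt+\mc Q\,dt+d\tilde{\mc M},\qquad \mc Q:=(\phi-1)\mc B_t\omega+\phi\,(J\omega)Mw,
\end{equation}
where $\tilde{\mc M}$ is a martingale. For a random field $y(t)$, scalar or vector valued, define
\begin{equation}\label{norm}
\tn{y(t)}:=\sup_{\|f\|_\infty\le1}\big\|\av{y(t),f}\one(t<\theta)\big\|_{L^p},
\end{equation}
where the supremum runs over deterministic $f$.

\begin{lemma}\label{l1}
For $t<T$,
\[
\tn{\mc Q(t)}\le C_pT\delta^2+CT^2\delta\,\tn{\omega(t)}\one(t<t_1).
\]
\end{lemma}

\begin{proof}
The term $(\phi-1)\mc B_t\omega$ is bounded using \eqref{phi} and $\|\mc B_t\|_{1\to1}\le C$.

For the other term, let $(\eta_x;x\in\tdn)$ be independent chains which jump at rate $h_x(t)$ when passive and at rate $a$ when active, with $\eta(0)=\tilde\sigma(0)$. The law of $\eta_x(t)$ is $u_x(t)$. We couple $\eta$ and $\tilde\sigma$ as follows. At sites where they agree, they jump together at the smaller of the two rates, and the excess rate moves one of them alone. At the other sites they jump independently. Put $\zeta:=\eta-u$ and $\Delta:=\tilde\sigma-\eta$, so that $w=\zeta+\Delta$.

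Before $\theta$, a disagreement is created at a passive site $x$ at rate $\phi|(J\omega)_x|\le C\delta$. At the active sites, disagreements are created at total rate at most $aN(m+\mu)|\phi-1|\le aN\delta$. The number created before $\theta\wedge T$ is thus dominated by a Poisson variable of mean $CNT\delta\ge1$. Therefore
\[
\big\|\,\|\Delta(t)\|_1\one(t<\theta)\big\|_{L^{2p}}\le C_pT\delta .
\]

We have $J\omega=Hw^k$, where $H$ is the deterministic matrix with bounded entries $H_{xy}=J_{xy}-(J\hat v)_x\one(t<t_1)$, normalized as $J$. For $\|f\|_\infty\le1$ put $g_x:=(M\zeta_x)\cdot f_x$. Then
\[
\av{(J\omega)Mw,f}=\av{(J\omega)M\Delta,f}+\av{g\,H\zeta^k}+\av{\Delta^kH^*g}.
\]
The first term is bounded by $C\delta\|\Delta\|_1$ and the third by $\|\Delta\|_1\|H^*g\|_\infty$. By Proposition \ref{pb2}, the second term has $L^p$-norm at most $C_p/N$, and $\|H^*g\|_\infty$ has $L^{2p}$-norm at most $C_p\delta$. H\"older's inequality finishes the proof.
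\end{proof}

\begin{lemma}\label{l2}
For $t<T$,
\[
\tn{w^k(t)}\le C_pK^2N^{-1/2},\qquad\tn{w(t)}\le C_pTK^2N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $O$ be a deterministic linear map and put $\varphi(s):=\|OU(t,s)\|_{1\to1}$. The jumps of $w$ have $\|\cdot\|_1$-norm $2/N$, and before $\theta$ their total rate is at most $CN(m+\delta)$. We apply Duhamel's formula to \eqref{sde}. Using Proposition \ref{pb2} for the initial condition and Proposition \ref{pb1} for the stochastic integral stopped at $\theta$, we get
\begin{equation}\label{duh}
\begin{split}
\tn{Ow(t)}\le{}&\frac{C_p}{\sqrt N}\Big(\varphi(0)^2+\int_0^t\varphi^2\,(m+\delta)\,ds\Big)^{1/2}\\
&+\frac{C_p}N\sup_{s\le t}\varphi(s)+\int_0^t\varphi(s)\tn{\mc Q(s)}\,ds .
\end{split}
\end{equation}
Let $I:=\int_0^T\tn{\mc Q(s)}\,ds$, which is finite. By Proposition \ref{p1}, $\|\Pi_tU(t,s)\|_{1\to1}\le2K$ and $\int_s^{t_1}\|\Pi_tU(t,s)\|^2_{1\to1}dt\le2K^2$. Take $O=\Pi_t$ in \eqref{duh} and integrate over $t<t_1$. Since $1+\int_0^T(m+\delta)\,ds\le K^2$, the Cauchy--Schwarz inequality and Fubini's theorem give
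\[
\int_0^{t_1}\tn{\omega(t)}\,dt\le C_pK^2\sqrt{T/N}+KI .
\]
By Lemma \ref{l1},
\[
I\le C_pT^2\delta^2+C_pT^{5/2}K^2\delta N^{-1/2}+CT^2K\delta\,I .
\]
In view of \eqref{exps}, the last term can be absorbed and $I\le C_pN^{-1/2}$. Both claims now follow from \eqref{duh} and Proposition \ref{p1}, with $Oz=z^k$ and $Oz=z$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

First we remove the stopping time. By Lemma \ref{l2}, Markov's inequality and a union bound over the $N+1$ quantities defining $\Xi$,
\[
\bb P\big(\Xi(t)\ge\delta/2,\ t<\theta\big)\le C_pN^{1-p/50}
\]
for every $p\ge2$ and $t\le t_*$. By Proposition \ref{pb2}, $\bb P(\theta=0)$ obeys the same bound. Divide $[0,t_*]$ into at most $NT$ intervals of length at most $1/N$. The total jump rate is at most $CN$. Hence, outside an event of probability $CN^2e^{-N^{1/4}}$, none of these intervals contains more than $N^{1/4}$ jumps. The function $\Xi$ has jumps of size at most $C/N$ and is $C$-Lipschitz between them. So, outside that event, $0<\theta\le t_*$ implies that $\Xi\ge\delta/2$ at the last division point strictly before $\theta$. Since $p$ is arbitrary, we conclude that
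\begin{equation}\label{stop}
\bb P(\theta\le t_*)\le C_pN^{-p}\quad\text{for every }p\ge2 .
\end{equation}

It remains to undo the time change. By \eqref{phi} and Lemma \ref{l2},
\begin{equation}\label{delay}
\big\|(\tau(t_*)-t_*)\one(t_*<\theta)\big\|_{L^p}\le CT^2\int_0^{t_*}\tn{w^k(s)}\,ds\le C_pT^3K^2N^{-1/2}.
\end{equation}
For $\|f\|_\infty\le1$, the process $\av{\sigma(s),f}$ is the sum of a $C$-Lipschitz function and the martingale $\av{\mc M_s,f}$. As $\tau(t_*)\le2T$,
\[
|\av{\sigma(t_*)-u(t_*),f}|\le|\av{w(t_*),f}|+C|\tau(t_*)-t_*|+2\sup_{s\le2T}|\av{\mc M_s,f}| .
\]
By Proposition \ref{pb1} the last term has $L^p$-norm at most $C_p\sqrt{T/N}$. Using Lemma \ref{l2} and \eqref{delay} on $\{t_*<\theta\}$, and \eqref{stop} on its complement, we obtain \eqref{goal}.\qed

\section{Lower bounds}\label{s4}

In this section we prove Theorem \ref{t2}. The fluctuations of the initial condition are enough for this purpose.

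\begin{lemma}\label{l3}
Let $J$ be a strictly positive trigonometric polynomial, and fix $t\ge0$. Let $z$ be a real solution of $\dot z=\mc L_sz$ with $z(0)$ balanced and $\|z(0)\|_\infty\le1$. For $\|f\|_\infty\le1$,
\[
\sqrt N\,\|\av{\sigma(t)-u(t),f}\|_{L^2}\ge\Big(\frac\epsilon{k+1}\Big)^{1/2}|\av{z(t),f}|-\mc O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Test \eqref{duh0} against $f$. The functions $f_s:=U_0(t,s)^*f$ are bounded uniformly in $n$. Since $J$ is a finite sum of products, $\av{(Jw^k)Mw,f_s}$ is a finite sum of products of two linear statistics of $w$. By Theorem \ref{t1} with $p=4$, its $L^2$-norm is $\mc O(1/N)$. The stochastic integral is orthogonal to $\av{w(0),f_0}$. With $\bar f:=\sum_iu^i(0)f_0^i$,
\[
N\,\bb E\big[\av{w(0),f_0}^2\big]=\sum_i\av{u^i(0)(f_0^i-\bar f)^2}\ge\frac\epsilon{k+1}\av{z(0),f_0}^2,
\]
by the Cauchy--Schwarz inequality and because $z(0)$ is balanced. Finally, $\av{z(0),f_0}=\av{z(t),f}$.
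\end{proof}

\subsection{Proof of Theorem \ref{t2}(a)}

As in \cite{ChaLeb}, spatially constant solutions of \eqref{hyd} are obtained as $u(t)=V(r(t))$, where
\begin{equation}\label{aff}
V'=a(e_0-e_k)+\lambda MV,\qquad\dot r=V^k(r).
\end{equation}
Since $\lambda>2a$, there is a probability vector $V(0)$ with $V^k(0)=0$, $V^{k-2}(0)>V^{k-1}(0)=a/\lambda$ and $V^i(0)>0$ for $i<k$. Then $(V^k)'(0)=0$ and $(V^k)''(0)>0$. Fix $r_0>0$ so small that $(V^k)'(r_0)>0$ and that, on $[-r_0,r_0]$, $V^k(r)\asymp r^2$ and the other coordinates are positive.

For $\alpha>0$, the function $V_\alpha(r):=V(r)+\alpha e^{-\lambda r}(e_k-e_{k-1})$ also solves the first equation in \eqref{aff}. Let $u_\alpha(t)=V_\alpha(r_\alpha(t))$ be the corresponding solution of \eqref{hyd} with $r_\alpha(0)=-r_0$. For small $\alpha$ it satisfies \eqref{H1} with $\epsilon$ independent of $\alpha$, and
\begin{equation}\label{clock}
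t=\int_{-r_0}^{r_\alpha(t)}\frac{dr}{V_\alpha^k(r)} .
\end{equation}
Since $V_\alpha^k(r)\asymp r^2+\alpha$, the time $t_\alpha$ at which $r_\alpha=r_0$ satisfies $t_\alpha\asymp\alpha^{-1/2}$. By continuity, $t_\alpha$ takes all large values, and $R(t_\alpha)=2r_0$. Differentiating \eqref{clock} in $\alpha$ at fixed $t$ and then setting $t=t_\alpha$, we get
\[
\partial_\alpha r_\alpha=V_\alpha^k(r_0)\int_{-r_0}^{r_0}\frac{e^{-\lambda r}\,dr}{V_\alpha^k(r)^2}\asymp\alpha^{-3/2}.
\]
The function $z:=e^{-\lambda r_0}\partial_\alpha u_\alpha$ solves the linearized equation with $z(0)=e_k-e_{k-1}$, and
\[
z^k(t_\alpha)=e^{-\lambda r_0}\big((V_\alpha^k)'(r_0)\,\partial_\alpha r_\alpha+e^{-\lambda r_0}\big)\ge ct_\alpha^3 .
\]
The claim follows from Lemma \ref{l3}.\qed

\subsection{Proof of Theorem \ref{t2}(b)}

For complex $s$, let $q(s):=(1+s)^{-k}$ and $\beta(s):=-s/(1-q(s))$. Since $k\ge3$, there is $r>0$ with $k\arctan r=5\pi/4$. At $s=\mathrm ir$ we have $\operatorname{Im}q>0$, and so $\operatorname{Re}\beta=r\operatorname{Im}q/|1-q|^2>0$. By continuity we can fix $s$ with $\operatorname{Re}s>0$ and $\operatorname{Re}\beta>0$. Take a number $h>0$ so small that $|1-h\beta/a|<1$. A convex combination of the constant $1$ and a translated Fej\'er kernel provides a strictly positive trigonometric polynomial $j$ with
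\[
\int_0^1j(r)\,dr=1,\qquad\int_0^1j(r)e^{2\pi\mathrm ir}\,dr=1-h\beta/a .
\]
Put $\lambda:=ka+h$ and $J(x,y):=\lambda j(y_1-x_1)$. For large $n$ the Riemann sums of these two integrals are exact. Hence the profile $u^k=h/\lambda$, $u^i=a/\lambda$ for $i<k$, is stationary with $Ju^k=h$, and the function $g_x:=e^{2\pi\mathrm ix_1/n}$ satisfies $\mc B_tg=h\beta g\,(e_0-e_k)$.

Let $\xi^k:=1$ and $\xi^i:=\beta(1+s)^{-i-1}$ for $i<k$. Since $s=\beta(q-1)$, we have $M\xi+\beta(e_0-e_k)=s\xi$. Therefore $e^{hst}g\,\xi$ solves the linearized equation, and it is balanced because $s\ne0$. Given $t$, multiply this solution by $e^{-\mathrm iht\operatorname{Im}s}/\|\xi\|_\infty$ and take the real part. We get a real solution with $\|z(0)\|_\infty\le1$ and
\[
z_x^k(t)=e^{ht\operatorname{Re}s}\cos(2\pi x_1/n)/\|\xi\|_\infty .
\]
Again Lemma \ref{l3} gives the claim.\qed

\section{Metastability}\label{s5}

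In this section $J$ is symmetric, $\rho\ge ka+\varrho$, and the constants depend only on $k,a,B,\ell,\varrho$.

\subsection{The active state}

Let $\psi\ge c$ be the Perron vector of Lemma \ref{la4}. The map $y\mapsto Jy/(ka+Jy)$ is increasing. Since $\rho\psi\le B$, it sends $\varrho\psi/B$ to a function which is at least as large. Iterating, we obtain a fixed point $v_*\ge\varrho\psi/B$. Put $h_*:=Jv_*$, $u_*^k:=v_*$ and $u_*^i:=a/(ka+h_*)$ for $i<k$. Then $\sum_iu_*^i=1$ and $h_*u_*^i=av_*$ for $i<k$, so $u_*$ is stationary. The function $h_*$ and all the entries of $u_*$ lie in $[c,C]$.

For each $x$, consider two independent chains on $Q_k$ which jump at rate $h_{*,x}$ when passive and at rate $a$ when active. From any initial states, they meet within one unit of time with probability at least $c$. Their expected meeting time $W_x(i,j)$ therefore lies in $[c,C]$ for $i\ne j$, and it vanishes for $i=j$. For the same reason, the operator $\mc A:=A+h_*M$ satisfies $\|e^{t\mc A}z\|_1\le Ce^{-ct}\|z\|_1$ for balanced $z$.

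Let $\mc L_*z:=\mc Az+(Jz^k)Mu_*$ be the linearization of \eqref{hyd} at $u_*$.

\begin{lemma}\label{l4}
For balanced $z$, $\|e^{t\mc L_*}z\|_1\le Ce^{-ct}\|z\|_1$.
\end{lemma}

\begin{proof}
The Markov operator $P_*y:=J(v_*y)/h_*$ is self-adjoint for the inner product $(y,y'):=\av{v_*h_*yy'}$, whose norm we denote by $|\cdot|_*$. In particular $0\le I-P_*\le2$. Let $z$ be a balanced solution of $\dot z=\mc L_*z$, and put $\xi^i:=z^i/u_*^i$ and $\chi:=(I-P_*)\xi^k$. The equation becomes
\[
\dot\xi^0=h_*(\chi-\xi^0),\qquad\dot\xi^i=h_*(\xi^{i-1}-\xi^i)\ \ (0<i<k),\qquad\dot\xi^k=a(\xi^{k-1}-\chi).
\]
Consider the energy
\[
\mc E:=\sum_{i<k}(\xi^i,\xi^i/h_*)+a^{-1}(\xi^k,\chi).
\]
By self-adjointness, the derivative of its last term is $2(\xi^{k-1}-\chi,\chi)$. Therefore
\[
-\dot{\mc E}=\mc D:=|\chi-\xi^0|_*^2+\sum_{0<i<k}|\xi^{i-1}-\xi^i|_*^2+|\xi^{k-1}-\chi|_*^2 .
\]
Since $z$ is balanced, $a^{-1}h_*\xi^k+\sum_{i<k}\xi^i=0$. This shows that $\mc E\asymp\sum_{i\le k}|\xi^i|_*^2$, and also that
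\[
a^{-1}h_*\xi^k+k\chi=\sum_{i<k}(\chi-\xi^i).
\]
The right-hand side has norm at most $C\sqrt{\mc D}$. Taking the inner product with $\xi^k$ and using $(\xi^k,\chi)\ge0$, we get $|\xi^k|_*\le C\sqrt{\mc D}$. The same bound follows for $\chi$, and then for every $\xi^i$. Thus $\dot{\mc E}\le-c\,\mc E$, which proves exponential decay in the quadratic norm.

To pass to $\|\cdot\|_1$, write
\[
e^{t\mc L_*}=e^{t\mc A}+\int_0^te^{(t-s)\mc L_*}(\mc L_*-\mc A)e^{s\mc A}\,ds,
\]
and observe that $(\mc L_*-\mc A)z$ is balanced, with supremum norm at most $C\|z\|_1$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

We have $\|\Lambda(u_*+z)-\mc L_*z\|_1\le C\|z\|_1^2$. By Lemma \ref{l4}, Duhamel's formula and Gronwall's inequality, for $\delta_0$ small,
\[
\|u(t)-u_*\|_1\le C\delta_0e^{-c(t-t_0)}\quad\text{and}\quad m(t)\ge c\qquad\text{for }t\ge t_0 .
\]
From now on the constants may depend on $t_0$, so that $\int_0^\infty\|u-u_*\|_1\,dt\le C$. Since $\|\mc L_t-\mc L_*\|_{1\to1}\le C\|u(t)-u_*\|_1$, Gronwall's inequality gives
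\begin{equation}\label{decay}
\|U_0(t,s)z\|_1\le Ce^{-c(t-s)}\|z\|_1\quad\text{for balanced }z .
\end{equation}

We couple $\sigma$ with the independent chains $\eta$ as in the proof of Lemma \ref{l1}, this time without a time change. Put $w:=\sigma-u$, $\zeta:=\eta-u$, $\Delta:=\sigma-\eta$ and
\[
\mc W:=N^{-1}\sum_xW_x(\sigma_x,\eta_x)\asymp\|\Delta\|_1 .
\]
If both chains at a site of disagreement had the passive rate $h_{*,x}$, the drift of $W_x$ would be $-1$. Their actual rates differ from $h_{*,x}$ by at most $|(Jw^k)_x|+B\|u-u_*\|_1$. At a site of agreement the drift of $W_x$ is at most $C|(Jw^k)_x|$. So the drift of $\mc W$ is at most
\begin{equation}\label{drift}
-\big(c-C\|u-u_*\|_1\big)\mc W+C\|Jw^k\|_1 .
\end{equation}

Let $\delta>0$ be a small constant and $\theta:=\inf\{t\ge0;\ \mc W(t)\ge\delta\}$. Using \eqref{norm} with this stopping time, define for $2\le p\le N$
\[
X:=\sup_{t\ge0}\tn{w(t)},\qquad D:=\sup_{t\ge0}\|\mc W(t)\one(t<\theta)\|_{L^p}.
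\]
Both quantities are finite. We integrate \eqref{drift} from $\mc W(0)=0$. The integrating factor is deterministic and at most $Ce^{-c(t-s)}$. The resulting stochastic integral has jumps and predictable quadratic variation bounded by $C/N$. By Proposition \ref{pb1} and Minkowski's inequality,
\[
D\le C\sqrt{p/N}+CX .
\]

Next, for $\|f\|_\infty\le1$ and $g_x:=(M\zeta_x)\cdot f_x$,
\[
\av{(Jw^k)Mw,f}=\av{(J\Delta^k)M\Delta,f}+\av{(J\zeta^k)M\Delta,f}+\av{w^kJg}.
\]
The absolute value of this expression is at most $C(\mc W^2+\|J\zeta^k\|_1+\|Jg\|_1)$. By Proposition \ref{pb2},
\[
\tn{(Jw^k)Mw}\le C\delta D+C\sqrt{p/N}.
\]
All the fields on which $U_0$ acts in \eqref{duh0} are balanced. Hence \eqref{decay} and Propositions \ref{pb1}, \ref{pb2} give
\[
X\le C\sqrt{p/N}+C\delta D .
\]
The constants depend neither on $p$ nor on $\delta$. Fixing $\delta$ small, we conclude that
\begin{equation}\label{XD}
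X+D\le C\sqrt{p/N}.
\end{equation}

We may assume that $N$ is large. Markov's inequality, with $p$ a small multiple of $N$, gives $\bb P(\mc W(t)\ge\delta/2,\ t<\theta)\le e^{-cN}$. The process $\mc W$ has jumps of size at most $C/N$, at total rate at most $CN$. On an interval of sufficiently small fixed length, it therefore varies by less than $\delta/2$, except with probability $e^{-cN}$. Dividing $[0,t]$ into such intervals and looking at the last division point before $\theta$, we obtain
\[
\bb P(\theta\le t)\le C(1+t)e^{-cN}.
\]
Together with \eqref{XD} for $p=2$, this proves the first claim. For the second claim it is enough to consider $t\ge t_0$. Absorption by time $t$ then implies $|\av{w^k(t)}|=m(t)\ge c$, and we use \eqref{XD} once more with $p$ a small multiple of $N$.\qed

\appendix

\section{A priori estimates for \eqref{hyd}}\label{aa}

\subsection{The shape of the activity}

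Let $G_t:=u^{k-1}(t)J-a$, and let $S(t,s)$ be the propagator of $\dot y=G_ty$. We have $\dot v=G_tv$, and in particular $-am\le\dot m\le Bm$.

\begin{lemma}\label{la1}
For all $x$ and $t$, $u_x^{k-1}(t)\ge c$ and $c\le\hat v_x(t)\le C$.
\end{lemma}

\begin{proof}
The vector $u_x(t)$ is the law of a chain driven by two independent Poisson processes. Inputs have intensity $h_x\le B$ and act on passive states; resets have intensity $a$ and act on the state $k$. If $\int_0^th_x\le B+1$, then $u_x^{k-1}(t)\ge\epsilon e^{-B-1}$. Otherwise choose $s$ with $\int_s^th_x=B+1$, so that $s+1\le t$ and $\int_{s+1}^th_x\ge1$. Ask for no input and at least one reset in $(s,s+1]$. This leaves the chain in some state $i<k$. Then ask for exactly $k-1-i$ inputs in $(s+1,t]$. We get $u_x^{k-1}(t)\ge(1-e^{-a})e^{-B-1}/(k-1)!$.

It follows that $e^{-a}e^{cJ}y\le S(s+1,s)y\le e^{-a}e^Jy$ for $y\ge0$. By \eqref{H2},
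\begin{equation}\label{harn}
e^{-a}y+c\av y\le S(s+1,s)y\le e^{-a}y+C\av y .
\end{equation}
Taking $y=v(s)$ gives $v(s+1)\ge cm(s)\ge ce^{-B}m(s+1)$. It also gives $m(s+1)\ge(e^{-a}+c)m(s)$, and hence
\[
\|\hat v(s+1)\|_\infty\le\frac{e^{-a}}{e^{-a}+c}\|\hat v(s)\|_\infty+C .
\]
Since $\epsilon e^{-a}\le v\le1$ for $t\le1$, both bounds on $\hat v$ follow.
\end{proof}

Define the seminorm $[\xi]:=\min_{\alpha\in\bb R}\|\xi-\alpha\|_1$. By Lemma \ref{la1},
\begin{equation}\label{proj}
\|\hat v\,(\xi-\av{\hat v\xi})\|_1\le C[\xi].
\end{equation}
The operators $P(t,s)\xi:=S(t,s)(v(s)\xi)/v(t)$ preserve positivity and constants. We apply Doeblin's argument to them.

\begin{lemma}\label{la2}
There is a constant $\nu>0$ such that for $s\le t$,
\[
\|P(t,s)\xi\|_1\le C\|\xi\|_1,\qquad[P(t,s)\xi]\le Ce^{-2\nu(t-s)}[\xi].
\]
\end{lemma}

\begin{proof}
For $t-s\le1$ both bounds follow from Lemma \ref{la1}, so we can take $t=s+j$ with $j\in\bb N$. By \eqref{harn} and Lemma \ref{la1}, $P(s+i+1,s+i)=D_i+P_i'$, where $D_i$ is a nonnegative multiplication operator and $c\av\xi\le P_i'\xi\le C\av\xi$ for $\xi\ge0$. Thus $D_i\le1-c$, and $P(s+i+1,s+i)$ contracts the oscillation $\max\xi-\min\xi$ by a factor $1-c$. Write
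\[
P(t,s)=D_{j-1}\cdots D_0+\sum_{i=0}^{j-1}P(t,s+i+1)P_i'D_{i-1}\cdots D_0 .
\]
Applied to $\xi$, the first term has $\|\cdot\|_1$-norm at most $(1-c)^j\|\xi\|_1$. The $i$-th summand has supremum norm at most $C(1-c)^i\|\xi\|_1$ and oscillation at most $C(1-c)^{j-1}\|\xi\|_1$. Summing over $i$ gives the first bound, and also the second one after replacing $\xi$ by $\xi-\alpha$.
\end{proof}

By Duhamel's formula, every solution of $\dot y=G_ty+F$ satisfies
\begin{equation}\label{mix}
\Big[\frac{y(t)}{v(t)}\Big]\le Ce^{-2\nu(t-s)}\Big[\frac{y(s)}{v(s)}\Big]+C\int_s^te^{-2\nu(t-r)}\Big[\frac{F(r)}{v(r)}\Big]\,dr .
\end{equation}
Define $b(t):=e^{-2\nu t}+\int_0^te^{-2\nu(t-s)}m(s)\,ds$. We have
\begin{equation}\label{b}
m\le Cb,\qquad\int_0^tb\,ds\le C(1+R(t)),\qquad[\dot v/v]\le Cb .
\end{equation}
The first bound follows from $\dot m\le Bm$ and the second from Fubini's theorem. The third is \eqref{mix} with $y=\dot v$ and $F=\dot u^{k-1}h$, since $|\dot u^{k-1}|\le Cm$ and $h\le Cv$.

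\subsection{The growth of the activity}

The activity can decay exponentially fast. The next lemma shows that it cannot recover at such a speed.

\begin{lemma}\label{la3}
There is a constant $C_1$ such that $\dot m\le2C_1m^{3/2}$. Consequently, for $s\le t$,
\begin{equation}\label{slow}
m(s)^{-1/2}\le m(t)^{-1/2}+C_1(t-s),\qquad\frac{m(t)}{m(s)}\le\big(1+C_1(t-s)\sqrt{m(t)}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma:=\dot m/m=\av{u^{k-1}J\hat v}-a$. We have $\partial_t\hat v=\hat v(\xi-\av{\hat v\xi})$ with $\xi=\dot v/v$. Thus \eqref{proj} and \eqref{b} give $|\dot\gamma|\le Cb$. Observe also that $\dot b=m-2\nu b$.

We first show that there is a constant $\vartheta\in(0,1)$ with the following property: if
\begin{equation}\label{trap}
b(s)\le\vartheta\quad\text{and}\quad\gamma(s)\le-\nu,
\end{equation}
then $\gamma<-\nu/2$ on $[s,\infty)$. Indeed, as long as $\gamma\le-\nu/2$ we have $\int_s^tm\le2m(s)/\nu\le C\vartheta$, and then $2\nu\int_s^tb\le b(s)+\int_s^tm\le C\vartheta$. Hence $\gamma(t)\le-\nu+C\vartheta$, which is smaller than $-\nu/2$ for $\vartheta$ small.

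Let $s_0\le\infty$ be the first time at which \eqref{trap} holds. We claim that $b\le Cm$ on $[0,s_0)$. Since $\dot m\ge-am$, for any $L>0$ we have $m(t)\ge\epsilon e^{-aL}$ if $t\le L$, and
\[
b(t)\le Ce^{-2\nu L}+Le^{aL}m(t)\quad\text{if }t\ge L .
\]
Taking $L$ large, we see that $b\ge\vartheta$ implies $m\ge c$, and hence $b/m\le C$. At times before $s_0$ at which $b<\vartheta$, we have $\gamma>-\nu$, so
\[
\tfrac d{dt}(b/m)=1-(2\nu+\gamma)\,b/m\le1-\nu\,b/m .
\]
Since $b(0)>\vartheta$, the claim follows.

Every maximal interval on which $\gamma>0$ is contained in $[0,s_0)$. On such an interval $\frac d{dt}\gamma^2\le C\gamma m=C\dot m$. Its left endpoint is either a zero of $\gamma$ or the time $0$, where $\gamma^2\le B^2m/\epsilon$. Hence $\gamma^2\le Cm$ whenever $\gamma>0$, which is the first assertion. Integrating $\frac d{dt}m^{-1/2}\ge-C_1$ gives \eqref{slow}.
\end{proof}

\begin{lemma}\label{la4}
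There is $\psi$ with $J^*\psi=\rho\psi$, $\av\psi=1$ and $c\le\psi\le B/\rho\le C$, the constants depending only on $B,\ell$. For every $t\ge0$,
\[
R(t)\le C\big(\sqrt t+(\rho-ka)_+\,t\big).
\]
If $\rho<ka$, then $R(\infty)\le C/(ka-\rho)$, and the mean absorption time of $\sigma$ is at most $CN/(ka-\rho)$.
\end{lemma}

\begin{proof}
Let $\psi$ be the Perron--Frobenius eigenvector of $J^*$ with $\av\psi=1$. Hypothesis \eqref{H2} is a condition on matrix entries, so it holds for $J^*$ as well. It gives $\rho\psi\le B$ and $(\rho+\dots+\rho^\ell)\psi\ge1/B$. Averaging, $c\le\rho\le B$, and the bounds on $\psi$ follow.

The weighted potential $\Psi(u):=\sum_ii\av{\psi u^i}$ lies in $[0,k]$, and
\[
\tfrac d{dt}\Psi(u)=\av{\psi\,(h(1-v)-kav)}=(\rho-ka)\av{\psi v}-\av{\psi hv}.
\]
Here $\av{\psi v}\asymp m$, and $\av{\psi hv}\ge cm\rho\av{\psi v}\ge cm^2$ by Lemma \ref{la1}. For $\rho<ka$, integration gives the bound on $R(\infty)$. In general it gives
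\[
cR(t)^2/t\le c\int_0^tm^2\,ds\le k+C(\rho-ka)_+R(t),
\]
which implies the bound on $R(t)$. By the same computation, for $\rho<ka$ the drift of $\Psi(\sigma(t))$ is at most $-c(ka-\rho)/N$ as long as some site is active. The last claim follows by optional stopping.
\end{proof}

\section{Concentration bounds}\label{ab}

We use two standard results. In this appendix $C$ is universal and $C_p$ depends only on $p\ge2$. The first result is Bernstein's inequality for martingales, see \cite[Lemma 2.1]{vdG}; the moment bound follows by integrating the tail.

\begin{proposition}\label{pb1}
Let $\mc N$ be a real martingale with $\mc N_0=0$, jumps bounded by $j$ and predictable quadratic variation bounded by $V$, where $j,V$ are deterministic. Then $\bb P(\sup_t|\mc N_t|\ge r)\le2\exp\{-r^2/(2V+2jr)\}$. In particular,
\[
\big\|\sup_t|\mc N_t|\big\|_{L^p}\le C\big(\sqrt{pV}+pj\big).
\]
\end{proposition}

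\begin{proposition}\label{pb2}
Let $((X_x,Y_x);x\in\tdn)$ be independent pairs of centered variables bounded by $1$. Let $(HX)_x:=N^{-1}\sum_yH_{xy}X_y$, with deterministic $|H_{xy}|\le1$. Then
\[
\|\av X\|_{L^p}\le C\sqrt{\frac pN},\qquad\big\|\,\|HX\|_\infty\big\|_{L^p}\le C_p\sqrt{\frac{\log2N}N},\qquad\|\av{Y\,HX}\|_{L^p}\le\frac{C_p}N .
\]
\end{proposition}

The first two bounds follow from Hoeffding's inequality $\bb P(|\av X|\ge r)\le2e^{-Nr^2/2}$ and a union bound. For the third, the Hanson--Wright inequality, in the form of \cite[Lemma F.13]{JarMen} and \cite[Proposition B.5]{AJX}, gives
\[
\bb E\Big[\exp\Big\{\pm\frac1{32N}\sum_{x\ne y}H_{xy}Y_xX_y\Big\}\Big]\le3,
\]
and the diagonal contributes at most $1/N$ to $\av{Y\,HX}$.

\end{document}
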